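\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\etal}{\emph{et al.}}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{A Short Proof That Adder Neural Networks Are Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Adder networks (AdderNets) avoid most multiplications by using $\ell_1$ distances in place of inner products. Chen \etal\ showed that they approximate every integrable function on a compact subset of $\R^d$, either with one hidden layer or with width at most $2(d+5)$. Their proofs import two other universal approximation theorems. In this paper, we prove both statements from the density of step functions alone. One adder neuron computes a tent function. By scaling, the best relative error in approximating a cube by sums of tents is a single number $\delta$, and subtracting one tent gives $\delta\le\theta\delta$ with $\theta<1$. Hence $\delta=0$. Every sum of tents is computed exactly by a two-layer AdderNet, and also by a deep AdderNet of width $d+6$. We further replace the probabilistic proof of the approximation bound of Chen \etal\ by a telescoping sum, which gives a uniform error estimate with no more neurons.
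\end{abstract}

\begin{IEEEkeywords}
Adder network, universal approximation, bounded width, approximation bound.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Multiplications account for much of the arithmetic cost of a neural network. AdderNets~\cite{addernet} reduce this cost by letting each neuron measure the $\ell_1$ distance from its input to a stored template. Such a neuron cannot weight its inputs separately, and it cannot even ignore one of them. It is therefore natural to ask whether any expressive power is lost.

Chen \etal~\cite{chen} answered this question. Their main result is that AdderNets are dense in $L^1(K)$ for every compact $K\subset\R^d$, both with two layers \cite[Theorem~1]{chen} and with width at most $2(d+5)$ \cite[Theorem~6]{chen}. The first statement is reduced to a theorem of Park and Sandberg~\cite{ps91} on radial basis function networks. The second is obtained by simulating, layer by layer, the construction of Lu \etal~\cite{lu}. A complete proof thus contains both of these arguments.

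In this paper, we give a direct proof. First, we obtain the two-layer theorem from one inequality for one number. The proof needs no convolution, duality, Fourier transform, covering theorem or iteration. Second, we show that the same approximants are computed exactly in width $d+6$, so the width-bounded theorem needs no approximation argument of its own. Independently of these two proofs, we derive a stronger form of the approximation bound \cite[Theorem~4]{chen} from a finite identity.

Section~2 reviews the earlier proofs and identifies the ideas we borrow. Section~3 defines the networks and contains all the proofs. Section~4 sums up.

\section{Related Works}

Approximation by translates and dilates of one function is a classical subject; see Kahane~\cite{kahane} and the references in Laugesen~\cite{laugesen}. Park and Sandberg~\cite{ps91} approximated the target by a continuous function, then by its convolution with a concentrated kernel, and then by a Riemann sum. They later gave an argument by duality~\cite{ps93}, which relies on the Hahn--Banach and Riesz representation theorems. The work closest to ours is that of Filippov and Oswald~\cite{fo}. They observed that a multiple of the kernel reduces the error for an indicator function by a fixed factor. They then built a convergent series by alternately replacing the residual with a step function and reducing each step. The statement of our Lemma~\ref{lem:dense} is a special case of these results, and the reduction on a cube is the idea of~\cite{fo}. Our simplification is to apply it once to the \emph{optimal} error, which removes the sequence of residuals and the control of accumulated errors.

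For bounded width, Lu \etal~\cite{lu} approximated indicators of boxes by ReLU networks, one coordinate at a time. Hanin~\cite{hanin} recorded a way to make a shallow network narrow: carry the input along, evaluate one hidden neuron per layer, and keep a running sum. Kidger and Lyons~\cite{kl} call this layout the register model. We use it in Lemma~\ref{lem:narrow}, together with cancellation between paired neurons, a form of which appears in \cite[Lemma~5]{chen}. Storing the sum of the inputs lets us avoid doubling the width.

For quantitative bounds, Chen \etal~\cite{chen} sampled a convolution integral at random, in the manner of Barron~\cite{barron}. Another standard method is quasi-interpolation, which samples the target on a lattice and uses a partition of unity; see Buhmann and J\"ager~\cite{bj}. We follow this method. We are not aware of an earlier occurrence of the $\ell_1$-radial partition of unity in Lemma~\ref{lem:unity}.

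\section{Adder Networks}

\subsection{Adder Layers and Tents}

We use the model of \cite[Definitions~1--3]{chen}. We write $\|x\|_1$ for the $\ell_1$ norm of a vector, $\|f\|_{L^1}$ for $\int_{\R^d}|f|$, and $|Q|$ for the volume of $Q$.

\textbf{Definition 1.} An \emph{adder neuron} on $\R^m$ is a map
\[
x\mapsto a\|x-w\|_1+b,\qquad a,b\in\R,\quad w\in\R^m.
\]
A \emph{layer} is a finite list of adder neurons with a common input. An \emph{AdderNet} is a composition of layers, with $\ReLU(t)=\max(t,0)$ applied coordinatewise between consecutive layers, whose last layer has one neuron. Its \emph{width} is the largest number of neurons in a layer.

\textbf{Definition 2.} A \emph{tent} is a function on $\R^d$ of the form
\[
T(x)=\ReLU(b-a\|x-w\|_1),\qquad a,b>0.
\]
A \emph{tent sum} is a function $\sum_{i=1}^n\sigma_iT_i$, where the $T_i$ are tents and $\sigma_i=\pm1$. The set of all tent sums is denoted by $V$.

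Positive multiples of tents are tents, so $V$ is a linear subspace of $L^1(\R^d)$. We allow $n=0$, which corresponds to the zero function and an empty hidden layer.

A distant template turns an absolute value into a sign of our choice, as was also used in~\cite{chen}:
\begin{equation}\label{eq:sign}
|u+\sigma M|=M+\sigma u\qquad(|u|\le M,\ \sigma=\pm1).
\end{equation}

The only approximation result we quote is the textbook fact that \emph{step functions are dense in $L^1(\R^d)$} \cite[Chapter~2]{ss}. Here a step function is a finite linear combination of indicators of axis-parallel cubes with disjoint interiors.

\subsection{Universal Approximation with Two Layers}

\begin{theorem}[Two-Layer AdderNets Are Universal]\label{thm:main}
Let $K\subset\R^d$ be compact, $f\in L^1(K)$ and $\epsilon>0$. Then some two-layer AdderNet $A$ satisfies
\begin{equation}\label{eq:goal}
\int_K|f(x)-A(x)|\,dx\le\epsilon.
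\end{equation}
\end{theorem}

We check that tent sums are two-layer AdderNets, and then that they are dense.

\begin{lemma}\label{lem:shallow}
A tent sum with $n$ terms is computed on all of $\R^d$ by a two-layer AdderNet with $n$ hidden neurons.
\end{lemma}

\begin{proof}
Let the hidden neurons output $T_1,\dots,T_n$, and let $M$ be an upper bound for these tents. By \eqref{eq:sign}, the output neuron $\sum_i|T_i+\sigma_iM|-nM$ equals $\sum_i\sigma_iT_i$.
\end{proof}

\begin{lemma}\label{lem:dense}
The space $V$ is dense in $L^1(\R^d)$.
\end{lemma}

\begin{proof}
Let $\rho(f)=\inf_{g\in V}\|f-g\|_{L^1}$. This is a continuous seminorm on $L^1(\R^d)$. Put $Q=[-1,1]^d$ and $\delta=\rho(\one_Q)/|Q|$.

A substitution $x\mapsto(x-p)/\lambda$ with $\lambda>0$ maps $V$ onto itself and multiplies all $L^1$ norms by $\lambda^d$. Hence $\rho(\one_{Q'})=\delta|Q'|$ for every axis-parallel cube $Q'$. The triangle inequality now gives
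\begin{equation}\label{eq:delta}
\rho(f)\le\delta\|f\|_{L^1}
\end{equation}
for every step function $f$, and so for every $f\in L^1(\R^d)$.

The tent $T(x)=\ReLU(1-\|x\|_1)$ lies in $V$ and satisfies $0\le T\le\one_Q$. Applying \eqref{eq:delta} to $\one_Q-T$, we get
\[
\delta|Q|=\rho(\one_Q)=\rho(\one_Q-T)\le\delta\bigl(|Q|-\|T\|_{L^1}\bigr).
\]
Since $\|T\|_{L^1}>0$, this forces $\delta=0$. By \eqref{eq:delta}, $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Extend $f$ by zero outside $K$. Lemma~\ref{lem:dense} gives $A\in V$ with $\|f-A\|_{L^1}\le\epsilon$, and $A$ is a two-layer AdderNet by Lemma~\ref{lem:shallow}.
\end{proof}

Compactness played no role, so the theorem also holds with $\R^d$ in place of $K$.

\subsection{Approximation Bound}

We next count the hidden neurons needed for a Lipschitz target. Neither universal approximation theorem depends on this subsection.

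\begin{theorem}\label{thm:rate}
Let $f\in L^1(\R^d)$ satisfy $|f(x)-f(x')|\le L\|x-x'\|_1$ for all $x,x'$, where $L>0$. For each $\epsilon>0$, some two-layer AdderNet $A$ with at most $\|f\|_{L^1}/(L\epsilon^{d+1})$ hidden neurons satisfies
\[
\sup_{x\in\R^d}|f(x)-A(x)|\le 3d(2d)^dL\epsilon.
\]
\end{theorem}

The proof uses the following tent sum, which has $d$ terms:
\[
\Phi(x)=\frac{1}{d2^{d-1}}\sum_{j=0}^{d-1}(-1)^j\binom dj\ReLU(d-j-\|x\|_1).
\]
It vanishes when $\|x\|_1\ge d$. Moreover $|\Phi|\le1$, because $\sum_j\binom dj(d-j)=d2^{d-1}$.

\begin{lemma}\label{lem:unity}
For every $x\in\R^d$, we have $\sum_{k\in\Z^d}\Phi(x-k)=1$.
\end{lemma}

\begin{proof}
By periodicity, assume $x\in[0,1]^d$. Write $\Delta H(t)=H(t)-H(t+1)$. If $H$ vanishes for large $t$, then telescoping over $m\le0$ and over $m\ge1$ gives
\[
\sum_{m\in\Z}\Delta H(t+|x_i-m|)=\sum_{m\in\{0,1\}}H(t+|x_i-m|).
\]
Take $F(t)=\ReLU(d-t)$, so that $\Delta^dF(\|z\|_1)=d2^{d-1}\Phi(z)$ for all $z$. Telescoping once in each coordinate yields
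\[
\sum_{k\in\Z^d}\Delta^dF(\|x-k\|_1)=\sum_{k\in\{0,1\}^d}F(\|x-k\|_1).
\]
The distances from $x$ to two opposite vertices of $[0,1]^d$ add up to $d$. Thus each of the $2^{d-1}$ pairs of opposite vertices contributes $d$ to the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $k\in\Z^d$, set $c_k=f(\epsilon k)$ if $|f(\epsilon k)|\ge2dL\epsilon$, and $c_k=0$ otherwise. Define
\[
A(x)=\sum_kc_k\Phi(x/\epsilon-k).
\]
If $c_k\ne0$, then $|f|\ge dL\epsilon$ on the cube $\epsilon k+[0,\epsilon)^d$. These cubes are disjoint, so at most $\|f\|_{L^1}/(dL\epsilon^{d+1})$ coefficients are nonzero. Each costs $d$ tents, and Lemma~\ref{lem:shallow} gives the stated number of neurons.

By Lemma~\ref{lem:unity},
\[
f(x)-A(x)=\sum_k\bigl(f(x)-c_k\bigr)\Phi(x/\epsilon-k).
\]
Only indices with $\|x-\epsilon k\|_1<d\epsilon$ contribute. There are at most $(2d)^d$ of them, and each has $|f(x)-c_k|\le dL\epsilon+2dL\epsilon$. Since $|\Phi|\le1$, the estimate follows.
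\end{proof}

For a probability measure $\mu$, \cite[Theorem~4]{chen} asserts that $\int(f-A)^2\,d\mu=O_d(L^2\epsilon^2)$ can be achieved with width at most
\[
\max\left\{\frac{\|f\|_{L^1}\int|f|\,d\mu}{L^2\epsilon^{d+2}},\ \frac{\|f\|_{L^1}}{L\epsilon^{d+1}}\right\}.
\]
Theorem~\ref{thm:rate} implies this statement. It needs only the second term of the maximum, and one network serves every $\mu$. We have not optimized the constant depending on $d$.

\subsection{Universal Approximation with Bounded Width}

We finally evaluate a tent sum one term per layer. The obstacle is that an adder neuron must read every neuron of the preceding layer. We arrange for the unwanted terms to cancel.

\begin{lemma}\label{lem:narrow}
On a compact set $K\subset\R^d$, a tent sum $\sum_{i=1}^n\sigma_iT_i$ is computed exactly by an AdderNet with $n+3$ layers and width $d+6$.
\end{lemma}

\begin{proof}
Say that a neuron \emph{stores} $v$ if its output on $K$ is $v$ plus a constant. All quantities are bounded on $K$, so a large bias lets any of them pass through the ReLU and be stored. Consider the $\ell_1$ distance formed by a neuron of the next layer. By \eqref{eq:sign}, each stored $v$ can be made to contribute $v$ or $-v$, up to a constant. It can also contribute $|v-c|$ for any chosen $c$. The same choices are available for the network inputs. The neuron may then scale the total by any real number and adjust the constant by its bias.

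Say that a \emph{pair} of neurons holds $v$ if both store $v/2$. A pair can contribute $v$ or $-v$, and with opposite signs it contributes $0$.

Put $s=x_1+\dots+x_d$. A layer is in \emph{state} $(y,u)$ if it consists of $d$ neurons storing $x_1,\dots,x_d$ and three pairs holding $s$, $y$ and $u$. For any sign $\sigma$ and tent $T$, such a layer can be followed by one in state $(y+\sigma u,T)$, because
\begin{align}
2x_i&=x_i-\textstyle\sum_{j\ne i}x_j+s,\notag\\
s&=\textstyle\sum_jx_j,\notag\\
y+\sigma u&=\textstyle\sum_jx_j-s+y+\sigma u,\label{eq:add}\\
T&=\ReLU\bigl(b-a\textstyle\sum_j|x_j-w_j|\bigr).\notag
\end{align}
Indeed, each right side reads every $x_j$ exactly once, and the pairs that do not appear are made to contribute $0$.

To start, let the first layer store $t=(4-d)s$ and $z_i=x_i-\sum_{j\ne i}x_j$ for $1\le i\le d$. Since $z_i=2x_i-s$ and $\sum_jz_j=(2-d)s$, we have
\[
4x_i=t+z_i-\textstyle\sum_{j\ne i}z_j,\qquad 2s=t-\sum_jz_j.
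\]
So the second layer, with four constant neurons added, can be put in state $(0,0)$. After $n$ further layers we reach the state $(\sum_{i<n}\sigma_iT_i,\,T_n)$. The output neuron adds the last term by \eqref{eq:add}.
\end{proof}

\begin{theorem}[Width-Bounded AdderNets Are Universal]\label{thm:narrow}
Let $K\subset\R^d$ be compact, $f\in L^1(K)$ and $\epsilon>0$. Then some AdderNet $A$ of width $d+6$ satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:narrow} to the tent sum chosen in the proof of Theorem~\ref{thm:main}.
\end{proof}

As $d+6<2(d+5)$, this contains \cite[Theorem~6]{chen}. Lemma~\ref{lem:narrow} also carries the estimate of Theorem~\ref{thm:rate} over to width $d+6$ on any compact set, with at most $3+\|f\|_{L^1}/(L\epsilon^{d+1})$ layers.

\section{Conclusion}

The universality of AdderNets follows from two properties of tents: their span is invariant under translation and dilation, and one tent fits under the indicator of a cube. Together these force the optimal approximation error to vanish. The two-layer and width-bounded theorems then correspond to two exact ways of evaluating the same tent sum, and a telescoping identity supplies the approximation bound. All three approximation theorems of Chen \etal\ are thereby recovered, each in a stronger form, without appeal to the universality of any other kind of network.

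\end{document}
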